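\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avgm}{\textsc{Avgm}}
\newcommand{\mse}{\E\norm{\bar\theta-\theta^*}^2}

\title{Sharp Conditions for Averaging in Statistical Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the average mixture algorithm, which splits $N$ samples among $m$
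machines, minimizes the empirical risk on each block of $n=N/m$ samples, and
averages the results. Zhang, Duchi and Wainwright bounded its mean-squared
error in dimension $d$ by $O(N^{-1}+n^{-2}\log d)$, assuming eight moments and
a Lipschitz Hessian for every loss. We prove the bound $O(N^{-1}+n^{-2})$, with
constants independent of $d$, assuming two moments and a Lipschitz Hessian for
the population risk only. The dimension enters through a minimum local sample
size, of order $d\log d$ in general and $\log d$ under the earlier smoothness
assumptions. We then determine the worst-case error under all moment
conditions. If the gradient has $p>1$ moments and its Lipschitz constant has
$q>1$ moments, this error has order $m^{-1}n^{-\min\{1,p-1\}}+n^{-2\beta}$,
where $\beta=\min\{1,\,p-1,\,q-q/p,\,q-1/2\}$. Finally, under global smoothness
and curvature conditions, we prove a bound $O(m^{-1}+n^{-2}\log n)$ that holds
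in every dimension, including dimensions in which the empirical minimizer on
the pooled data has constant error.
\end{abstract}

\section{Introduction}

When a data set is spread over many machines, minimizing the empirical risk of
the whole set usually requires repeated communication. The average mixture
(\avgm) algorithm avoids this cost: each of $m$ machines solves the problem on
its own $n$ samples, and the solutions are averaged once. Early analyses of
such schemes are due to \citet{Mann09} and \citet{Zinkevich10}. Averaging
divides the variance by $m$ and leaves the bias unchanged, so the success of
the method depends on the bias of an empirical minimizer.

The basic guarantee is Theorem~1 of \citet{ZDW13}, which bounds the
mean-squared error by $O(N^{-1}+n^{-2}\log d)$, where $N=mn$. It assumes that
every loss has a Lipschitz Hessian, and that the gradient, the Hessian and this
Lipschitz constant all have eighth moments. \citet{Rosenblatt16} later obtained
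exact asymptotic expansions of the error for smooth losses, and
\citet{Shamir14} showed that averaging can fail when the curvature shrinks with
$n$. Other work changes the algorithm, by adding communication
\citep{Huang19,Jordan19}, merging the estimates robustly \citep{Minsker19}, or
sending multiresolution descriptions of the gradient \citep{Saleh21}. For
\avgm\ itself, with general convex losses and unbounded gradients, the theorem
of \citet{ZDW13} is the best finite-sample bound on the mean-squared error that
we know of. The recent analysis of \citet{Tepavcevic26}, for example, relies on
it and retains its hypotheses.

In this paper we determine how much of those hypotheses is needed, and we make
three contributions. First, we show that the rate $O(N^{-1}+n^{-2})$ holds with
two moments, with no factor $\log d$, and for losses that need not be twice
differentiable (Theorem~\ref{thm:main}). With four moments we recover the bound
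of \citet{ZDW13} term by term, with smaller leading terms and dimension-free
remainders.

Our second contribution is the exact worst-case rate of \avgm\ when the
gradient has $p$ moments and its Lipschitz constant has $q$ moments
(Theorem~\ref{thm:moments}). The rate $N^{-1}+n^{-2}$ holds if and only if
$p\ge2$, $q\ge3/2$ and $1/p+1/q\le1$. When the gradient has infinite variance
and $q\ge p$, a suitable number of machines makes \avgm\ minimax optimal,
although the pooled empirical minimizer is not.

Third, we consider dimensions so large that the local minimizers are
inconsistent. Under global regularity conditions, we show that their squared
bias is still $O(n^{-2}\log n)$, uniformly in $d$ (Theorem~\ref{thm:dim}).
Averaging therefore remains consistent in a regime where the earlier bound
gives no information.

The proofs use several known ideas. Locating a convex minimizer from a nearby
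linear statistic is a standard device \citep{Hjort93}. Lower bounds on
empirical curvature are known to need few moments, because the summands are
nonnegative \citep{Mendelson15,Oliveira16}. Sample sizes of order $d$, up to
logarithms, appear in the risk bounds of \citet{Zhang17} for a strongly convex
population risk. Our replace-one argument comes from algorithmic stability
\citep{Bousquet02,Shalev09}, and our leave-two-out computation follows the
second-moment bounds for stable algorithms \citep{Feldman18,Bousquet20}. The
proof of Theorem~\ref{thm:dim} averages the minimizer over a few of its
samples. Averaging as a source of stability is also the theme of
\citet{Soloff24}.

\section{Background and problem set-up}

We first describe the estimation problem and the conditions on the population
risk, and then recall the algorithm and its known guarantee.

\subsection{Empirical risk minimization}

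For each $x$, let the loss $f(\cdot;x)$ be convex and continuous on
$\Theta\subset\R^d$. The population risk $F_0(\theta)=\E f(\theta;X)$ is
assumed finite, and we wish to estimate its minimizer $\theta^*$.

\begin{assumption}[Parameters]\label{as:par}
The set $\Theta$ is compact and convex. It contains the closed ball $U$ of
radius $\rho>0$ around $\theta^*$, and $\norm{\theta-\theta^*}\le R$ for all
$\theta\in\Theta$.
\end{assumption}

\begin{assumption}[Population regularity]\label{as:pop}
On $U$, the risk $F_0$ is twice differentiable, its Hessian is $L$-Lipschitz,
and $\nabla^2F_0\succeq\lambda I$ for some $\lambda>0$.
\end{assumption}

We write $\Sigma=\nabla^2F_0(\theta^*)$ and
$\sigma^2=\E\norm{\Sigma^{-1}\nabla f(\theta^*;X)}^2$. For a regular,
well-specified likelihood, $\sigma^2$ is the trace of the inverse Fisher
information, so that $\sigma^2/N$ is the efficient risk.

\subsection{The averaging method}

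Each machine $i\in\{1,\dots,m\}$ holds $n$ independent copies of $X$, and $F_i$
denotes the average of their losses. The algorithm computes
\[
\theta_i\in\mathop{\rm argmin}_{\theta\in\Theta}F_i(\theta),
\qquad \bar\theta=\frac1m\sum_{i=1}^m\theta_i .
\]
Ties are broken by an arbitrary measurable rule common to the machines. Since
the $\theta_i$ are independent and identically distributed,
\begin{equation}\label{eq:split}
\mse=\frac1m\E\norm{\theta_1-\theta^*}^2
+\Big(1-\frac1m\Big)\norm{\E\theta_1-\theta^*}^2 .
\end{equation}

\citet{ZDW13} impose Assumption~\ref{as:par} and $\Sigma\succeq\lambda I$, and
require $\nabla^2f(\cdot;x)$ to be $L(x)$-Lipschitz on $U$. They also assume
that, for $\theta\in U$, the quantities $\nabla f(\theta;X)$,
$\nabla^2f(\theta;X)-\nabla^2F_0(\theta)$ and $L(X)$ have $L^8$ norms at most
$G$, $H$ and $L$, respectively. Their conclusion is
\begin{equation}\label{eq:zdw}
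\mse\le\frac{2\sigma^2}{N}
+\frac{c\,\sigma^2}{\lambda^2n^2}\Big(H^2\log d+\frac{L^2G^2}{\lambda^2}\Big)
+O(m^{-1}n^{-2})+O(n^{-3}),
\end{equation}
where the last two terms hide a dependence on $d$.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and
$\norm{Y}_{L^r}=(\E\norm{Y}^r)^{1/r}$. The letter $c$ denotes a positive
numerical constant. The letter $C$ denotes a constant that depends only on the
numbers named in the assumptions in force, such as
$p,q,G,H,L,\lambda,\rho,R$, and never on $d$, $m$ or $n$. Both may change from
line to line.

\section{Theoretical results}

We now state our conditions on the losses, followed by the three theorems and
their consequences.

\subsection{Smoothness conditions}

Our main condition concerns first derivatives only.

\begin{assumption}[Smoothness]\label{as:mom}
Each loss is differentiable on $U$, and $\nabla f(\cdot;x)-\nabla F_0$ is
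$H(x)$-Lipschitz there. For some $p,q\in(1,\infty)$ and $G,H>0$,
\[
\norm{\nabla f(\theta^*;X)}_{L^p}\le G
\qquad\text{and}\qquad \norm{H(X)}_{L^q}\le H .
\]
\end{assumption}

The next condition is optional. It serves only to reduce the required local
sample size.

\begin{assumption}[Hessian continuity]\label{as:hess}
Each loss is twice differentiable on $U$, and the matrices
$D(\theta;x)=\nabla^2f(\theta;x)-\nabla^2F_0(\theta)$ satisfy
$\E\sup_{\theta\in U}\norm{D(\theta;X)-D(\theta^*;X)}\le\lambda/8$.
\end{assumption}

Let $q_0=\min\{q,2\}$ and
$\kappa=\max\{1,(16H^{q_0}/\lambda^{q_0})^{1/(q_0-1)}\}$. For a sufficiently
large numerical constant $c_0$, our sample size condition is that
\begin{equation}\label{eq:size}
n\ge c_0\,\kappa\,d\log(2\kappa d),
\qquad\text{or}\qquad
\text{Assumption~\ref{as:hess} holds and }\ n\ge c_0\,\kappa\log(2\kappa d).
\end{equation}

\citet{ZDW13} show by example that averaging needs some regularity of the
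Hessian. In their example the Hessian of the \emph{population} risk jumps at
$\theta^*$, which Assumption~\ref{as:pop} excludes. Our conditions allow jumps
in the Hessians of the individual losses.

\begin{example}[Huber regression]\label{ex:huber}
Let $f(\theta;(u,y))$ be the Huber loss of the residual $y-\ip{\theta}{u}$,
with threshold one. Its Hessian is discontinuous, so the bound~\eqref{eq:zdw}
does not apply. Suppose that $\E\norm{u}^3<\infty$ and that $y$ has a uniformly
bounded conditional density given $u$. Then
$\nabla^2F_0(\theta)=\E[uu^\top\ind{|y-\ip{\theta}{u}|\le1}]$ is Lipschitz, so
Assumption~\ref{as:pop} holds for small $\rho$ whenever $\Sigma\succ0$. Since
$\norm{\nabla f}\le\norm{u}$ and we may take $H(x)=\norm{u}^2+\E\norm{u}^2$,
Assumption~\ref{as:mom} holds with $p=3$ and $q=3/2$.
\end{example}

\subsection{Bounds with two and four moments}

Our first theorem is stated in terms of the quantities
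\[
b=\frac{10H\sigma+2L\sigma^2}{\lambda}
\qquad\text{and}\qquad
B=\frac{5Rb}{\rho}+\frac{8R\sigma^2}{\rho^2}+\frac{3R}{n}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:par}--\ref{as:mom} and condition~\eqref{eq:size} hold.
\begin{enumerate}
\item[(a)] If $p=q=2$, then for every $m\ge1$,
\[
\mse\le\frac{\sigma^2+2RB}{N}+\frac{B^2}{n^2}.
\]
\item[(b)] If $p=q=4$, then for every $m\ge1$,
\[
\mse\le\frac1N\Big(\sigma+\frac{C}{\sqrt n}\Big)^2
+\frac{b^2}{n^2}+\frac{C}{n^3}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For a direct comparison
with~\eqref{eq:zdw}, we restate the result in the earlier setting.

\begin{corollary}\label{cor:zdw}
Assume the hypotheses of~\eqref{eq:zdw}, with $H>0$ and with $L^4$ norms in
place of $L^8$ norms. Let $\kappa'=1+H^2/\lambda^2$ and
$n\ge c\,\kappa'\log(2\kappa'd)$, with $c$ sufficiently large. Then for every
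$t\in(0,1]$,
\[
\mse\le\frac{(1+t)\sigma^2}{N}
+\frac{c\,\sigma^2}{\lambda^2n^2}\big(H^2+L^2\sigma^2\big)
+\frac{C}{t\,mn^2}+\frac{C}{n^3}.
\]
With $L^2$ norms, the error is at most $C(N^{-1}+n^{-2})$.
\end{corollary}

\begin{proof}
The population Hessian is $L$-Lipschitz on $U$. Shrink $\rho$ until
$2L\rho\le\min\{H,\lambda/16\}$. Then $\nabla^2F_0\succeq(\lambda/2)I$ on $U$,
and $\norm{D(\theta;x)-D(\theta^*;x)}\le(L(x)+L)\rho$. Hence
Assumptions~\ref{as:par}--\ref{as:hess} hold with $\lambda/2$ and $2H$ in place
of $\lambda$ and $H$. Apply Theorem~\ref{thm:main} and the inequality
$(x+y)^2\le(1+t)x^2+(1+1/t)y^2$.
\end{proof}

Thus the factor $\log d$ disappears, the ratio $G/\lambda$ is replaced by
$\sigma\le G/\lambda$, and the remainders no longer depend on $d$. The
restriction on $n$ loses nothing relative to~\eqref{eq:zdw}: below a threshold
$n_0$, the trivial bound $R^2\le R^2n_0^3/n^3$ is itself a remainder of the
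kind allowed there.

For a fixed problem, two moments also give the efficient leading constant.

\begin{corollary}\label{cor:eff}
Fix a problem satisfying Assumptions~\ref{as:par}--\ref{as:mom} with $p=q=2$.
Then, as $n\to\infty$ and uniformly in $m$,
\[
\mse\le\frac{\sigma^2+o(1)}{N}+O(n^{-2}).
\]
\end{corollary}

\subsection{Bounds for general moment conditions}

To describe what happens for other moments, define
\[
\gamma=\min\{1,\,p-1\}
\qquad\text{and}\qquad
\beta=\min\Big\{1,\ p-1,\ q\Big(1-\frac1p\Big),\ q-\frac12\Big\}.
\]

\begin{theorem}\label{thm:moments}
Let $p,q\in(1,\infty)$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:par}--\ref{as:mom} and
condition~\eqref{eq:size},
\[
\mse\le C\Big(\frac{1}{mn^{\gamma}}+\frac{1}{n^{2\beta}}\Big).
\]
\item[(b)] For all $m,n\ge1$ there is a problem satisfying
Assumptions~\ref{as:par}--\ref{as:mom}, with $d=1$, $\lambda=\rho=R=1$, $L=0$
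and $G=H=6$, whose empirical minimizers are unique and for which
\[
\mse\ge c\Big(\frac{1}{mn^{\gamma}}+\frac{1}{n^{2\beta}}\Big).
\]
\end{enumerate}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:moments} and part (b) in
Appendix~\ref{app:lower}. Together they show that the worst-case error has
order $N^{-1}+n^{-2}$ exactly when
\[
p\ge2,\qquad q\ge\frac32,\qquad \frac1p+\frac1q\le1 .
\]
Example~\ref{ex:huber} lies at a corner of this region. The four entries of
$\beta$ correspond to four sources of bias. The first is the usual second-order
bias. The second comes from rare gradients that push the minimizer to the
boundary of $\Theta$. The third comes from rare samples that have both a large
gradient and a large curvature. The fourth comes from rare samples that are
strongly curved on one side of $\theta^*$ only.

When the gradient has infinite variance, splitting the data can improve on
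pooling them.

\begin{corollary}\label{cor:heavy}
Let $1<p<2$ and $q\ge p$. Under the conditions of
Theorem~\ref{thm:moments}(a), if $n$ has order $N^{1/p}$, then
$\mse=O(N^{-2(p-1)/p})$. No estimator based on all $N$ samples has a smaller
order of worst-case error. The worst-case error of the pooled empirical
minimizer has the larger order $N^{-(p-1)}$.
\end{corollary}

\begin{proof}
Here $\beta=\gamma=p-1$. The first claim follows from
Theorem~\ref{thm:moments}(a), and the last from both parts of that theorem with
$m=1$. For the second we use the usual two-point argument
\citep[see][]{Devroye16}. Take $f(\theta;x)=\theta^2/2-x\theta$ on $[-2,2]$.
Let $X$ either vanish identically, or equal $N^{1/p}$ with probability $1/(2N)$
and vanish otherwise. Both problems satisfy the assumptions with numerical
constants. Their minimizers differ by $N^{1/p-1}/2$, while the laws of the $N$
samples are within $1/2$ in total variation.
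\end{proof}

The explanation is that the constraint $\theta_i\in\Theta$ limits the influence
of each block, as in the truncated mean of \citet{Bubeck13}.

\subsection{Bounds in arbitrary dimension}

Some condition like~\eqref{eq:size} is needed for a variance term of order
$N^{-1}$. The following example adapts a construction of \citet{Shalev09}.

\begin{example}[Necessity of a condition on the dimension]\label{ex:dim}
Let $\Theta$ be the unit ball, and let
\[
f(\theta;(u,v))=\frac12\sum_{j=1}^du_j\ip{e_j}{\theta}^2-\ip{v}{\theta},
\]
where $e_1,\dots,e_d$ is the standard basis, $u$ is uniform on $\{0,1\}^d$, and
$v\sim N(0,I/d)$ is independent of $u$. Then $F_0(\theta)=\norm{\theta}^2/4$,
and Assumptions~\ref{as:par}--\ref{as:hess} hold with constants independent of
$d$. Suppose that $d\ge2^n$. With probability at least $1-1/e$, some coordinate
$j$ has $u_j=0$ in all $n$ samples of the first machine. The $j$th partial
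derivative of $F_1$ is then almost surely a nonzero constant, which forces
$\norm{\theta_1}=1$. By~\eqref{eq:split}, $\mse\ge1/(2m)$.
\end{example}

Thus the order $\log d$ in the second alternative of~\eqref{eq:size} cannot be
lowered. The failure in this example is one of variance. Our last theorem shows
that the bias stays small in every dimension, provided that the regularity
conditions hold globally.

\begin{assumption}[Global smoothness and curvature]\label{as:glob}
Each loss is convex on $\R^d$ with an $M$-Lipschitz gradient, and
$\rms{\nabla f(\theta^*;X)}\le G$. The population risk is $\lambda$-strongly
convex on $\Theta$.
\end{assumption}

\begin{theorem}\label{thm:dim}
Under Assumptions~\ref{as:par}, \ref{as:pop} and~\ref{as:glob}, for all
$d,m,n\ge1$,
\[
\norm{\E\theta_1-\theta^*}^2\le\frac{C\log(2n)}{n^2}
\qquad\text{and}\qquad
\mse\le\frac{R^2}{m}+\frac{C\log(2n)}{n^2}.
\]
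\end{theorem}

The proof is in Appendix~\ref{app:dim}. Example~\ref{ex:dim} and the first
problem of Appendix~\ref{app:lower} both satisfy Assumption~\ref{as:glob}. As a
bound uniform in $d$, the theorem is therefore sharp apart from the logarithm.
Taking $n$ of order $N^{1/3}$ gives an error $O(N^{-2/3}\log N)$ in every
dimension. By contrast, the pooled empirical minimizer has error at least $1/2$
in Example~\ref{ex:dim} when $d\ge2^N$.

\section{Discussion}

The rate $N^{-1}+n^{-2}$ for averaged empirical minimizers needs only a regular
population risk, Lipschitz gradients and two moments, and
Theorem~\ref{thm:moments} gives the exact rate under other moment conditions.
The lower bounds in that theorem concern \avgm, not arbitrary one-round
procedures. Two questions about the dimension remain open. We do not know
whether the sample size $d\log d$ in~\eqref{eq:size} can be reduced without
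Assumption~\ref{as:hess}. We also do not know whether the logarithm in
Theorem~\ref{thm:dim} is necessary.

\appendix

\section{The necessity of the moment conditions}\label{app:lower}

Here we prove Theorem~\ref{thm:moments}(b). All four problems below have
$\Theta=U=[-1,1]$ and $\theta^*=0$, strictly convex losses, and a quadratic
population risk with curvature at least one. By~\eqref{eq:split}, the
mean-squared error is at least $\max\{\E\theta_1^2/m,(\E\theta_1)^2\}$. It
therefore suffices to find one problem with $\E\theta_1^2\ge cn^{-\gamma}$ and
one with $|\E\theta_1|\ge cn^{-\beta}$.

A sample consists of a uniform random sign $S$ and an independent Bernoulli
variable $Z$ with mean $\pi\le1/(3n)$. Let $\bar S$ be the average of the $n$
signs, and let $K$ be the sum of the $n$ Bernoulli variables. We use the bounds
\[
\P(K\ge1)\ge n\pi/2,\qquad \P(K=0)\ge2/3,\qquad
\norm{Z-\pi}_{L^r}\le2\pi^{1/r}.
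\]
The last of these verifies Assumption~\ref{as:mom} in problems (ii)--(iv). In
problem (i) the assumption is immediate.

\paragraph{(i) The exponent $1$.}
Let $f=(2+S)\theta^2/2-S\theta$. Then
\[
\theta_1=\frac{\bar S}{2+\bar S}=\frac{\bar S}{2}-\frac{\bar S^2}{2(2+\bar S)},
\]
so $\E\theta_1^2\ge1/(9n)$ and $\E\theta_1\le-1/(6n)$.

\paragraph{(ii) The exponent $p-1$.}
Let $\pi=n^{-p}/3$ and $f=\theta^2/2-3n(Z-\pi)\theta$. The variable
$W=3(K-n\pi)$ has mean zero and satisfies $W\ge-1$, so $\theta_1=\min\{W,1\}$.
When $K\ge1$ we have $W\ge2$. Hence both $\E\theta_1^2$ and
$|\E\theta_1|=\E(W-1)_+$ are at least $\P(K\ge1)\ge n^{1-p}/6$.

\paragraph{(iii) The exponent $q(1-1/p)$.}
We may assume $q\le p$, since otherwise this exponent exceeds $p-1$. Let
$\pi=n^{-q}/3$ and $f=(1+nZ)\theta^2/2-n^{q/p}(Z-\pi)\theta$. Then
\[
\theta_1=n^{q/p-1}\,\frac{K-n\pi}{1+K}\in[-1,1].
\]
With $K'$ an independent copy of $K$,
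\[
\E\frac{K-n\pi}{1+K}
=-\frac12\,\E\frac{(K-K')^2}{(1+K)(1+K')}
\le-\frac12\,\P(K\ge1)\,\P(K=0)\le-\frac{n\pi}{6}.
\]
Thus $|\E\theta_1|\ge n^{q/p-q}/18$.

\paragraph{(iv) The exponent $q-1/2$.}
Let $\pi=n^{-q}/3$ and $f=\theta^2/2+n(Z-\pi)(\theta_+)^2/2-S\theta/2$. Put
$J=K-n\pi\ge-1/3$. Then $\theta_1=\bar S/2$ if $\bar S\le0$, and
$\theta_1=\bar S/(2+2J)$ otherwise. Since $J$ has mean zero and is independent
of $\bar S$,
\[
\E\theta_1=\frac12\,\E\bar S_+\;\E\Big[\frac1{1+J}-1\Big]
=\frac12\,\E\bar S_+\;\E\frac{J^2}{1+J}.
\]
We have $\E\bar S_+\ge cn^{-1/2}$, and $J^2/(1+J)\ge1/4$ when $K\ge1$. Hence
$\E\theta_1\ge cn^{1/2-q}$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

From now on we translate so that $\theta^*=0$, and we work with the samples
$X_1,\dots,X_n$ of the first machine. Define $H_i=H(X_i)$ and
\[
\xi_i=\nabla f(0;X_i),\qquad \bar\xi=\frac1n\sum_{i=1}^n\xi_i,\qquad
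V_i(\theta)=\nabla f(\theta;X_i)-\nabla F_0(\theta)-\xi_i .
\]
The expected gradient is a subgradient of $F_0$, so it equals $\nabla F_0$ on
$U$. Hence $\E\xi_i=0$ and $\E V_i(\theta)=0$ for each $\theta\in U$. The map
$V_i$ is $H_i$-Lipschitz on $U$ and vanishes at $0$, and
\begin{equation}\label{eq:grad}
\nabla F_1(\theta)=\nabla F_0(\theta)+\bar\xi+\frac1n\sum_{i=1}^nV_i(\theta).
\end{equation}

The empirical risk need not be strongly convex, but it is curved at all but
very small scales. Let $\delta=\rho/(4n^2)$, and let $\ev$ be the event that
\[
\ip{\nabla F_1(\theta)-\nabla F_1(\theta')}{\theta-\theta'}
\ge\frac\lambda4\norm{\theta-\theta'}^2
\quad\text{for all }\theta,\theta'\in U\text{ with }
\norm{\theta-\theta'}\ge\delta .
\]

\begin{lemma}\label{lem:curv}
Under Assumptions~\ref{as:par}--\ref{as:mom} and condition~\eqref{eq:size},
$\P(\ev^c)\le n^{-4}$.
\end{lemma}

The proof is deferred to Appendix~\ref{app:curv}. On $\ev$, a small gradient at
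one point locates every minimizer.

\begin{lemma}\label{lem:locate}
Suppose that $\ev$ holds, that $\norm{w}\le\rho/2$, and that
$g=4\norm{\nabla F_1(w)}/\lambda<\rho/2$. Then every minimizer $\hat\theta$ of
$F_1$, over $\Theta$ or over $U$, satisfies
$\norm{\hat\theta-w}\le\max\{\delta,g\}$.
\end{lemma}

\begin{proof}
If not, choose $\theta$ strictly between $w$ and $\hat\theta$ with
$\max\{\delta,g\}<\norm{\theta-w}<\rho/2$. Then $\theta\in U$ and
\[
\ip{\nabla F_1(\theta)}{\theta-w}
\ge\frac\lambda4\norm{\theta-w}\big(\norm{\theta-w}-g\big)>0 .
\]
Since $\hat\theta-\theta$ is a positive multiple of $\theta-w$, convexity gives
$F_1(\hat\theta)>F_1(\theta)$, a contradiction.
\end{proof}

We apply this lemma at the linear statistic $\ell=n^{-1}\sum_i\zeta_i$, where
$\zeta_i=-\Sigma^{-1}\xi_i$. Note that $\E\ell=0$ and
$\E\norm{\ell}^2=\sigma^2/n$. Each sample moves $\ell$ only slightly. This lets
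us control the last term of~\eqref{eq:grad} at $\ell$ without a uniform bound,
and hence without any factor of the dimension. Let $\Pi$ be the Euclidean
projection onto $U$, and put
\[
Q=\frac1n\sum_{i=1}^nQ_i,\qquad Q_i=V_i\big(\Pi(\ell-\zeta_i/n)\big).
\]

\begin{lemma}\label{lem:noise}
If $p,q\ge2$, then $\E\norm{Q}^2\le2H^2\sigma^2/n^2$.
\end{lemma}

\begin{proof}
The point $\ell-\zeta_i/n$ is independent of $X_i$, so
$\E\norm{Q_i}^2\le H^2\sigma^2/n$. For $j\ne i$, let
$Q_{ij}=V_i(\Pi(\ell-\zeta_i/n-\zeta_j/n))$. Both $Q_i$ and $Q_{ij}$ have mean
zero given all samples other than $X_i$, and $Q_{ij}$ does not depend on $X_j$.
Consequently $\ip{Q_{ij}}{Q_j}$, $\ip{Q_i}{Q_{ji}}$ and $\ip{Q_{ij}}{Q_{ji}}$
all have mean zero. Since $\norm{Q_i-Q_{ij}}\le H_i\norm{\zeta_j}/n$, the
Cauchy--Schwarz inequality yields
\[
\E\ip{Q_i}{Q_j}=\E\ip{Q_i-Q_{ij}}{Q_j-Q_{ji}}\le H^2\sigma^2/n^2 .
\]
Summing the diagonal and off-diagonal terms proves the claim.
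\end{proof}

Now define
\[
r=\norm{\theta_1-\ell},\qquad
Y=\frac4\lambda\Big(\frac L2\norm{\ell}^2+\norm{Q}
+\frac1{n^2}\sum_{i=1}^nH_i\norm{\zeta_i}\Big).
\]
Lemma~\ref{lem:noise} and the inequality $4(1+\sqrt2)\le10$ give $\E Y\le b/n$.
We claim that, for $t\in\{1,2\}$,
\begin{equation}\label{eq:path}
r\le\delta+Y+2R\Big[\Big(\frac{2\norm{\ell}}{\rho}\Big)^{2t}
+\Big(\frac{2Y}{\rho}\Big)^{t}+\ind{\ev^c}\Big].
\end{equation}
If $\norm{\ell}>\rho/2$, this follows from
$r\le R+\norm{\ell}\le4R\norm{\ell}/\rho$. If $\norm{\ell}\le\rho/2$, then
$r\le2R$, so we may further assume that $\ev$ holds and $Y<\rho/2$. Because
$\bar\xi=-\Sigma\ell$ and
$\norm{\nabla F_0(\ell)-\Sigma\ell}\le L\norm{\ell}^2/2$,
equation~\eqref{eq:grad} gives $4\norm{\nabla F_1(\ell)}/\lambda\le Y$.
Lemma~\ref{lem:locate} then gives $r\le\delta+Y$, which proves the claim.

\paragraph{Two moments.}
Taking expectations in~\eqref{eq:path} with $t=1$, we find
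\[
\E r\le\frac{\rho}{4n^2}+\frac bn+\frac{8R\sigma^2}{\rho^2n}
+\frac{4Rb}{\rho n}+\frac{2R}{n^4}\le\frac Bn .
\]
Thus $\norm{\E\theta_1}\le\E r\le B/n$. Expanding
$\norm{\ell}^2=\norm{\theta_1-(\theta_1-\ell)}^2$ shows that
\begin{equation}\label{eq:second}
\norm{\theta_1}^2\le\norm{\ell}^2+2r\norm{\theta_1},
\end{equation}
so $\E\norm{\theta_1}^2\le(\sigma^2+2RB)/n$. Part (a) now follows
from~\eqref{eq:split}.

\paragraph{Four moments.}
In this case $\E\norm{\ell}^4\le3\E\norm{\zeta_1}^4/n^2$ and
$\rms{H_i\norm{\zeta_i}}\le HG/\lambda$. With Lemma~\ref{lem:noise}, these give
$\E Y^2\le C/n^2$. Inequality~\eqref{eq:path} with $t=1$ yields
$\rms{r}\le C/n$, and therefore $\rms{\theta_1}\le\sigma/\sqrt n+C/n$. With
$t=2$ it yields $\norm{\E\theta_1}\le\E r\le b/n+C/n^2$. Part (b) follows
from~\eqref{eq:split}. \qed

\paragraph{Proof of Corollary~\ref{cor:eff}.}
The sequence $n\norm{\ell}^2$ is uniformly integrable, since by the central
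limit theorem it converges in law to a variable with the same mean $\sigma^2$.
The sequences $n\norm{Q}$ and $n\ind{\ev^c}$ are bounded in $L^2$, and
$n^{-1}\sum_iH_i\norm{\zeta_i}$ converges in $L^1$. By~\eqref{eq:path} with
$t=1$, the sequence $nr$ is uniformly integrable. As $\theta_1$ is bounded and
tends to zero in probability, $\E[nr\norm{\theta_1}]\to0$. Hence
\eqref{eq:second} gives $\E\norm{\theta_1}^2\le(\sigma^2+o(1))/n$, and we
conclude by~\eqref{eq:split} and the bias bound $B/n$. \qed

\section{Proof of Theorem~\ref{thm:moments}(a)}\label{app:moments}

We retain the notation of Appendix~\ref{app:main}. Bounding the bias by $\E r$
is too wasteful when $q<2$, so we use a replace-one argument instead.

\paragraph{Moment estimates.}
Let $p_0=\min\{p,2\}$ and $a=1-1/p_0$. Symmetrization and Jensen's inequality
give
\[
\E\Big\|\sum_i\xi_i\Big\|^{p_0}
\le2^{p_0}\,\E\Big(\sum_i\norm{\xi_i}^2\Big)^{p_0/2}\le2^{p_0}nG^{p_0}.
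\]
With $\varphi(t)=\min\{t,t^2\}\le t^{p_0}$, it follows that
\begin{equation}\label{eq:xi}
\E\varphi(\norm{\bar\xi})\le Cn^{-\gamma},\qquad \E\norm{\bar\xi}\le Cn^{-a}.
\end{equation}
The same bounds hold if one or two summands are deleted from $\bar\xi$.

Put $h_i=1+H_i\ind{H_i\le n}$, so that $\E h_i\le C$ and $h_i\le2n$. H\"older's
inequality and the bound $\beta\le\min\{1,q(1-1/p)\}$ give
\begin{equation}\label{eq:t1}
\E[h_i\norm{\xi_i}]\le Cn^{1-\beta},\qquad
\E[\norm{\xi_i}\ind{H_i>n}]\le Cn^{-\beta}.
\end{equation}
We also have $\beta\le\min\{q-1/2,\,q-1/p\}=q-1+a$. Since
$\E[H_i\ind{H_i>n}]\le Cn^{1-q}$ and $\E h_i^2\le Cn^{\max\{0,2-q\}}$, we
obtain
\begin{equation}\label{eq:t2}
n\,\P(H_i>n)\le\E[H_i\ind{H_i>n}]\le Cn^{a-\beta},\qquad
\E h_i^2\le Cn^{1+a-\beta}.
\end{equation}

\paragraph{Control of the second moment.}
Let $\tilde\theta$ be a measurably chosen minimizer of $F_1$ over $U$, equal to
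$\theta_1$ whenever $\theta_1\in U$. Lemma~\ref{lem:locate} with $w=0$ and the
bound $R$ on the radius of $\Theta$ give
\begin{equation}\label{eq:crude}
\max\{\norm{\theta_1},\norm{\tilde\theta}\}
\le\delta+C\min\{1,\norm{\bar\xi}\}+R\,\ind{\ev^c}.
\end{equation}
By~\eqref{eq:xi} and Lemma~\ref{lem:curv}, we have
$\E\norm{\theta_1}^2\le Cn^{-\gamma}$ and $\E\norm{\tilde\theta}\le Cn^{-a}$. In
view of~\eqref{eq:split}, it remains to prove that
$\norm{\E\theta_1}\le Cn^{-\beta}$.

\paragraph{Replacing one sample.}
Let $\tilde V_i=V_i\ind{H_i\le n}$. We first show that
\begin{equation}\label{eq:gap}
\norm{\E\tilde V_i(\tilde\theta)}\le Cn^{-\beta}\qquad\text{for every }i.
\end{equation}
Replace $X_i$ by an independent copy, and denote the resulting quantities by
$F_1'$, $\tilde\theta'$, $\xi_i'$ and $H_i'$. The first-order optimality
conditions on $U$ for $\tilde\theta$ and $\tilde\theta'$ imply
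\[
\ip{\nabla F_1(\tilde\theta')-\nabla F_1(\tilde\theta)}{\tilde\theta'-\tilde\theta}
\le\ip{\nabla F_1(\tilde\theta')-\nabla F_1'(\tilde\theta')}{\tilde\theta'-\tilde\theta}.
\]
On $\ev$ we therefore have
\[
\norm{\tilde\theta'-\tilde\theta}\le\delta+\frac{4}{\lambda n}
\big(\norm{\xi_i}+H_i\norm{\tilde\theta'}+\norm{\xi_i'}+\rho H_i'\big).
\]
The triple $(\tilde\theta',\xi_i',H_i')$ is independent of $X_i$, and
$\tilde\theta'$ has the same law as $\tilde\theta$. Multiplying by
$H_i\ind{H_i\le n}$ and taking expectations, we get
\[
\E\norm{\tilde V_i(\tilde\theta)-\tilde V_i(\tilde\theta')}
\le C\delta+\frac Cn\Big(\E[h_i\norm{\xi_i}]
+\E h_i^2\;\E\norm{\tilde\theta}+1\Big)+2\rho n\,\P(\ev^c).
\]
By~\eqref{eq:t1} and~\eqref{eq:t2}, this is at most $Cn^{-\beta}$. Independence
also gives $\E V_i(\tilde\theta')=0$, whence
$\norm{\E\tilde V_i(\tilde\theta')}\le\E[H_i\ind{H_i>n}]\,
\E\norm{\tilde\theta}\le Cn^{-\beta}$. This proves~\eqref{eq:gap}.

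\paragraph{Control of the bias.}
Define
\[
\Gamma=\theta_1+\Sigma^{-1}\Big(\bar\xi
+\frac1n\sum_{i=1}^n\tilde V_i(\tilde\theta)\Big).
\]
By~\eqref{eq:gap}, it suffices to show that $\E\norm{\Gamma}\le Cn^{-\beta}$.
Let $\mathcal G$ be the event that $\ev$ holds,
$\norm{\bar\xi}<\lambda\rho/8$ and $\max_iH_i\le n$. On $\mathcal G$,
Lemma~\ref{lem:locate} places $\theta_1$ in the interior of $U$, so
$\tilde\theta=\theta_1$ and $\nabla F_1(\theta_1)=0$. By~\eqref{eq:grad}, we
then have $\Gamma=\Sigma^{-1}(\Sigma\theta_1-\nabla F_0(\theta_1))$. Hence
\[
\E[\norm{\Gamma}\ind{\mathcal G}]\le\frac{L}{2\lambda}\E\norm{\theta_1}^2
\le Cn^{-\gamma}\le Cn^{-\beta}.
\]

Write $\bar h=n^{-1}\sum_ih_i\ge1$. By~\eqref{eq:crude}, we always have
$\norm{\Gamma}\le C\bar h(\delta+\norm{\bar\xi}+\ind{\ev^c})$. Moreover,
$\norm{\bar\xi}\le C\varphi(\norm{\bar\xi})$ when
$\norm{\bar\xi}\ge\lambda\rho/8$. Considering the three ways in which
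$\mathcal G$ can fail, we obtain
\begin{equation}\label{eq:off}
\norm{\Gamma}\ind{\mathcal G^c}\le C\bar h\Big(\delta+\ind{\ev^c}
+\varphi(\norm{\bar\xi})+\norm{\bar\xi}\sum_{j=1}^n\ind{H_j>n}\Big).
\end{equation}
The first two terms contribute at most $Cn^{-2}$ in expectation. For the third,
the inequality $\varphi(s+t)\le4\varphi(s)+4t$ and independence give
\[
\E[h_i\varphi(\norm{\bar\xi})]
\le4\,\E h_i\;\E\varphi(\norm{\bar\xi-\xi_i/n})+\frac4n\E[h_i\norm{\xi_i}]
\le Cn^{-\beta}.
\]
For the fourth, let $j\ne i$ and separate the summands $\xi_i$ and $\xi_j$ from
$\bar\xi$. This gives
\[
\E[h_i\norm{\bar\xi}\ind{H_j>n}]
\le\P(H_j>n)\Big(Cn^{-a}+\frac1n\E[h_i\norm{\xi_i}]\Big)
+\frac Cn\E[\norm{\xi_j}\ind{H_j>n}]\le Cn^{-1-\beta},
\]
by~\eqref{eq:t1}, \eqref{eq:t2} and $\P(H_j>n)\le C/n$. The same bound holds
for $j=i$, because $h_i=1$ when $H_i>n$. Summing over $j$ and averaging over
$i$ shows that the right side of~\eqref{eq:off} has mean at most $Cn^{-\beta}$.
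\qed

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

By~\eqref{eq:split}, only the bias bound needs proof. We may assume that $n$
exceeds a constant $C$, since the bias is always at most $R$. The empirical
minimizer can be very unstable here. We show that averaging it over $O(\log n)$
of its samples produces a stable vector that has the same mean and still nearly
minimizes $F_1$.

Write $f_i=f(\cdot;X_i)$ and $G_1=G+MR$, so that
$\rms{\nabla f_i(\theta)}\le G_1$ for each $\theta\in\Theta$. Let $z$ be the
average of $\theta_1$ over all orderings of the samples. By convexity, $z$
minimizes $F_1$ over $\Theta$. It is a symmetric function of the samples, with
mean $\mu=\E\theta_1$. For $I\subset\{1,\dots,n\}$, define
\[
z_I=\E[z\mid X_j,\ j\notin I]\in\Theta .
\]
For $|I|=k\ge1$ and $i\in I$, put
\[
\eta_k=\rms{z_I-z_{I\setminus\{i\}}},\qquad
\Delta_k=\E[F_1(z_I)-F_1(z)] .
\]
By symmetry, these numbers depend only on $k$. Jensen's inequality gives
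$R\ge\eta_1\ge\dots\ge\eta_n$, and orthogonality of martingale increments gives
\begin{equation}\label{eq:mart}
\rms{z_I-z_J}^2=\sum_{k=|I|+1}^{|J|}\eta_k^2\qquad\text{for }I\subset J .
\end{equation}
In particular, $\rms{z_I-\mu}\le\sqrt n\,\eta_{|I|}$.

\paragraph{The averaged points nearly minimize $F_1$.}
Let $|I|=k\le\sqrt n$. By convexity,
$\Delta_k\le n^{-1}\sum_i\E\ip{\nabla f_i(z_I)}{z_I-z}$. The terms with
$i\notin I$ vanish, as we see by conditioning on the samples outside $I$. A
term with $i\in I$ equals
\[
\E\ip{\nabla f_i(\mu)}{z_I-z_{I\setminus\{i\}}}
+\E\ip{\nabla f_i(z_I)-\nabla f_i(\mu)}{z_I-z_{I\setminus\{i\}}}.
\]
The conditional mean of $z_I-z_{I\setminus\{i\}}$ given $X_i$ is
$\mu-\E[z\mid X_i]$, whose $L^2$ norm is $\eta_n$. The two expectations are
therefore at most $G_1\eta_n$ and $M\sqrt n\,\eta_k^2$. Since $k\le\sqrt n$, we
conclude that
\begin{equation}\label{eq:energy}
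\Delta_k\le\frac{G_1k\,\eta_n}{n}+M\eta_k^2 .
\end{equation}

A convex function $g$ on $\R^d$ with an $M$-Lipschitz gradient satisfies
\[
g(y)\ge g(x)+\ip{\nabla g(x)}{y-x}+\frac{1}{2M}\norm{\nabla g(y)-\nabla g(x)}^2
\]
\citep[Theorem~2.1.5]{Nesterov04}. We apply this to each $f_i$ and use the
optimality condition $\ip{\nabla F_1(z)}{z_I-z}\ge0$, obtaining
$\sum_i\rms{\nabla f_i(z_I)-\nabla f_i(z)}^2\le2Mn\Delta_k$. The $n-k\ge n/2$
terms with $i\notin I$ are equal by symmetry, so
\begin{equation}\label{eq:flat}
\rms{\nabla f_i(z_I)-\nabla f_i(z)}^2\le4M\Delta_k\qquad\text{for }i\notin I.
\end{equation}

\paragraph{A recursion for the increments.}
Take $I\subset J$ with $1\le|I|=k<|J|=l\le\sqrt n$, and take $i\notin J$. The
points $u=z_{I\cup\{i\}}$ and $u'=z_{J\cup\{i\}}$ do not depend on $X_i$.
Strong convexity of $F_0$ and Jensen's inequality give
\[
\lambda\rms{u-u'}\le\rms{\nabla F_0(u)-\nabla F_0(u')}
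\le\rms{\nabla f_i(u)-\nabla f_i(u')}.
\]
We compare the values of $\nabla f_i$ along the chain $u,z_I,z,z_J,u'$, using
smoothness for the two outer links and~\eqref{eq:flat} for the two inner ones.
This bounds the right side by $2M\eta_k+2\sqrt{M\Delta_k}+2\sqrt{M\Delta_l}$.
By~\eqref{eq:mart}, we also have $\rms{u-u'}^2\ge(l-k-1)\eta_l^2$. Inserting
\eqref{eq:energy}, we find a constant $C_1$ such that
\begin{equation}\label{eq:rec}
(l-k-1)\,\eta_l^2\le C_1\Big(\eta_k^2+\frac{l\,\eta_n}{n}\Big).
\end{equation}

With $l-k-1=\lceil2C_1\rceil$, this gives
$\eta_l^2\le\eta_k^2/2+l\eta_n/(2n)$. Starting at $k=1$ and iterating
$\lceil2\log_2n\rceil$ times, we reach an index $K\le C\log n$ for which
\[
\eta_K^2\le\frac{R^2}{n^2}+\frac{K\eta_n}{n}.
\]
Now fix $l=2K+1$. Since $n$ is large, $l\le\sqrt n$, so all these indices are
admissible. Applying~\eqref{eq:rec} once more, with $k=K$, and using
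$\eta_n\le\eta_l$, we get $\eta_l^2\le C(n^{-2}+\eta_l/n)$. Therefore, with
$w=z_J$ for a set $J$ of size $l$,
\begin{equation}\label{eq:w}
\eta_l\le\frac Cn,\qquad \Delta_l\le\frac{Cl}{n^2},\qquad
\rms{w-\mu}^2\le\frac Cn .
\end{equation}

\paragraph{Control of the bias.}
We start with a crude bound on $\mu$. Convexity and $\E w=\mu$ give
\[
F_0(0)+\Delta_l\ge\E F_1(w)
\ge F_0(\mu)+\E\ip{\nabla F_1(\mu)-\nabla F_0(\mu)}{w-\mu}
\ge F_0(\mu)-\frac Cn .
\]
By strong convexity, $\norm{\mu}^2\le C/n$, and so $\E\norm{w}^2\le C/n$.

Let $v$ be a fixed unit vector and let $t=\sqrt l/n$, which is at most $\rho/2$
for large $n$. If $\norm{w}\le\rho/2$, then $w-tv\in\Theta$, so
$F_1(z)\le F_1(w-tv)$, and smoothness gives
\[
\ip{\nabla F_1(w)}{v}\le\frac{F_1(w)-F_1(z)}{t}+\frac{Mt}{2}.
\]
If $\norm{w}>\rho/2$, then
$\norm{\nabla F_1(w)}\le(\norm{\bar\xi}+M\norm{w})\cdot2\norm{w}/\rho$. Both
upper bounds are nonnegative. Adding their expectations and using~\eqref{eq:w},
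we obtain $\E\ip{\nabla F_1(w)}{v}\le C\sqrt l/n$. As $v$ was arbitrary,
\begin{equation}\label{eq:meangrad}
\norm{\E\nabla F_1(w)}\le C\sqrt l/n .
\end{equation}

For $i\in J$, independence gives $\E\nabla f_i(w)=\E\nabla F_0(w)$. For
$i\notin J$, the same identity holds with $z_{J\cup\{i\}}$ in place of $w$, and
this replacement changes each side by at most $M\eta_l$. Thus
$\norm{\E\nabla F_1(w)-\E\nabla F_0(w)}\le C/n$. Finally,
$\norm{\nabla F_0(\theta)-\Sigma\theta}\le C\norm{\theta}^2$ on all of
$\Theta$: this follows from Assumption~\ref{as:pop} on $U$, and outside $U$ the
left side is at most $2M\norm{\theta}\le2M\norm{\theta}^2/\rho$. Combining
these facts with~\eqref{eq:meangrad},
\[
\lambda\norm{\mu}\le\norm{\Sigma\mu}
\le\norm{\E\nabla F_0(w)}+C\,\E\norm{w}^2\le C\sqrt l/n .
\]
Since $l\le C\log n$, the proof is complete. \qed

\section{Proof of Lemma~\ref{lem:curv}}\label{app:curv}

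We use the matrix Bernstein inequality \citep[Theorem~1.4]{Tropp12}. If
$A_1,\dots,A_n$ are independent, centered, symmetric $k\times k$ matrices with
$\norm{A_i}\le K$ and $\norm{\E A_i^2}\le v$, then for $t>0$,
\begin{equation}\label{eq:bern}
\P\Big(\lambda_{\max}\Big(\frac1n\sum_{i=1}^nA_i\Big)\ge t\Big)
\le k\exp\Big(-\frac{nt^2}{2v+2Kt/3}\Big).
\end{equation}
The case $k=1$ is the scalar inequality.

Let $T=\kappa\lambda\ge\lambda$ and $\chi_i=\ind{H_i\le T}$. The definition of
$\kappa$ ensures that $H^{q_0}T^{1-q_0}\le\lambda/16$. Hence
\begin{equation}\label{eq:trunc}
\E[(1-\chi_i)H_i]\le\frac{\lambda}{16},\qquad
\E[1-\chi_i]\le\frac1{16},\qquad
\E[\chi_iH_i^2]\le\frac{T\lambda}{16}.
\end{equation}
Define the $2T$-Lipschitz maps
$\psi_i(\theta)=\chi_i(\lambda\theta+V_i(\theta))$, and let $\psi$ be their
average. The gradient of each loss is monotone, so we may discard the samples
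with $\chi_i=0$. Strong convexity of $F_0$ on $U$ then gives
\[
\ip{\nabla F_1(\theta)-\nabla F_1(\theta')}{\theta-\theta'}
\ge\ip{\psi(\theta)-\psi(\theta')}{\theta-\theta'}
\qquad\text{for }\theta,\theta'\in U.
\]
It is thus enough to verify the inequality defining $\ev$ with $\psi$ in place
of $\nabla F_1$.

\paragraph{The first alternative in~\eqref{eq:size}.}
For fixed distinct $u,u'\in U$, put
\[
Z_i=\frac{\ip{\psi_i(u)-\psi_i(u')}{u-u'}}{\norm{u-u'}^2}.
\]
Since $V_i$ is centered, the bounds~\eqref{eq:trunc} give
\begin{equation}\label{eq:Z}
|Z_i|\le2T,\qquad \E Z_i\ge\frac{7\lambda}{8},\qquad \E Z_i^2\le3T\lambda .
\end{equation}
Apply~\eqref{eq:bern} to $\E Z_i-Z_i$ with $t=3\lambda/8$, $K=4T$ and
$v=3T\lambda$. It shows that the average of the $Z_i$ is at least $\lambda/2$,
except with probability $e^{-n/(50\kappa)}$.

Take an $\epsilon$-net of $U$ with $\epsilon=\delta/(96\kappa)$ and at most
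$(1+2\rho/\epsilon)^d\le(769\kappa n^2)^d$ points. Suppose that the preceding
bound holds for every pair of net points. Given $\theta,\theta'\in U$ at
distance $s\ge\delta$, we pass to the nearest net points and use the Lipschitz
property of $\psi$. Since $\epsilon\le s/(96\kappa)$, this yields
\[
\ip{\psi(\theta)-\psi(\theta')}{\theta-\theta'}
\ge\frac\lambda2(s-2\epsilon)^2-8T\epsilon(s+\epsilon)\ge\frac\lambda4s^2 .
\]
Therefore $\P(\ev^c)\le(769\kappa n^2)^{2d}e^{-n/(50\kappa)}$. This is at most
$n^{-4}$ when $n\ge c_0\kappa d\log(2\kappa d)$ and $c_0$ is large.

\paragraph{The second alternative in~\eqref{eq:size}.}
Under Assumption~\ref{as:hess}, the Jacobian of $\psi_i$ at $0$ is the
symmetric matrix $\chi_i(\lambda I+D(0;X_i))$. It satisfies~\eqref{eq:Z}, with
the first and third bounds read in operator norm and the second in the
semidefinite order. By~\eqref{eq:bern}, we have
$\nabla\psi(0)\succeq(\lambda/2)I$, except with probability
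$de^{-n/(50\kappa)}$.

The variables $\omega_i=\chi_i\sup_{\theta\in U}\norm{D(\theta;X_i)-D(0;X_i)}$
lie in $[0,2T]$ and have mean at most $\lambda/8$, so
$\E\omega_i^2\le T\lambda/4$. By~\eqref{eq:bern} with $t=\lambda/8$, their
average is at most $\lambda/4$, except with probability $e^{-n/(50\kappa)}$.
When both bounds hold, $\nabla\psi\succeq(\lambda/4)I$ throughout $U$, which
implies $\ev$. Hence $\P(\ev^c)\le(d+1)e^{-n/(50\kappa)}$. This is at most
$n^{-4}$ when $n\ge c_0\kappa\log(2\kappa d)$ and $c_0$ is large. \qed

\end{document}
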